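# The Price of Simple Weights: A Sharp 4/5 Bound for Long-Only Selection Portfolios Under Nonnegative Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou and Palomar showed that an $\ell_1$-robust design selects a subset of assets and weights it equally or by inverse volatility. We determine how far long-only portfolios of this form can be improved. The means and covariances are taken as known, and the selection may use them. When all correlations are nonnegative, we find the exact worst-case loss in Sharpe ratio as a function of one mismatch parameter. On $N$ assets, the squared Sharpe ratio of the best subset falls short of the long-only optimum by a worst-case factor of $N$ for equal weights, and of $\frac14\ln N+O(1)$ for inverse-volatility weights. With weights proportional to mean over variance, some subset always attains $4/5$ of the optimal Sharpe ratio, and such a subset is computable in polynomial time. No rule that sizes an asset from its own mean and volatility can guarantee more. The sign condition cannot be dropped: if the correlation matrix is only required to have smallest eigenvalue at least $\lambda\le 1/2$, the best possible factor has order $N^{1/3}/\lambda$, which inverse-volatility weights attain.**

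***Index Terms*—Quintile portfolio, inverse-volatility portfolio, Sharpe ratio, worst-case bound, randomized rounding.**

## I. Introduction

The theory of Markowitz [2] decides in one step which assets to hold and how much of each. Let $\boldsymbol\mu\in\mathbb R^N$ be the vector of expected excess returns, with at least one positive entry, and let $\boldsymbol\Sigma\succ\mathbf 0$ be the covariance matrix. The long-only maximum Sharpe ratio portfolio solves

$$
\underset{\mathbf w\ge\mathbf 0,\ \mathbf 1^T\mathbf w=1}{\text{maximize}}\quad \mathrm{SR}(\mathbf w)=\frac{\boldsymbol\mu^T\mathbf w}{\sqrt{\mathbf w^T\boldsymbol\Sigma\mathbf w}}. \tag{1}
$$

Practitioners often separate the two decisions. They select assets by some characteristic and then size them by a simple rule. Such rules compete well out of sample [3]. Zhou and Palomar [1] justified them by showing that the $1/N$, quintile and inverse-volatility (IV) portfolios solve robust problems with $\ell_1$-type uncertainty sets. Their derivation accepts any characteristic, but it does not measure what the simple weights give up against (1).

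Earlier work answers parts of this question. On a fixed universe, there are conditions for a heuristic portfolio to equal the tangency portfolio [4]. Bounds of Kantorovich type also apply [5]–[7]. With shorting allowed, ignoring correlations retains at least $4K/(1+K)^2$ of the squared Sharpe ratio, where $K$ is the condition number of the correlation matrix. A market factor typically makes $K$ grow linearly with $N$, so this guarantee vanishes in large markets. The choice of an equally weighted subset has been studied statistically [8] and computationally [9].

The closest mathematical results that we know cover two extremes. For uncorrelated assets of equal variance, the question concerns the angle between a nonnegative vector and the nearest binary vector, for which logarithmic bounds are known [10]. For a symmetric zero-one matrix with unit diagonal, the Motzkin–Straus theorem [11] says that the quadratic form is minimized over the simplex by a uniform vector on a subset; see also [12]. Neither result covers general correlations.

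In this paper, we solve the worst-case problem exactly for arbitrary nonnegative correlations (Theorem 3). It follows that one change to the uncertainty set of [1] gives a guarantee of $4/5$, independent of $N$ and of the condition number. The resulting weights, mean over variance, are an instance of the reward-to-risk weights of Kirby and Ostdiek [13]. To our knowledge, the guarantee and its sharpness are new. Our tools are randomized rounding [14], conditional expectations [15] and the Schur test. All results concern known parameters and long-only portfolios, and we make no claim about estimation error.

Section II defines the loss, and Section III computes its worst case. Section IV compares sizing rules. Section V treats weight tiers, negative correlations and a one-pass selection. Section VI gives numerical values and Section VII concludes.

## II. Selection Portfolios and Their Loss Factor

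Write $\sigma_i^2=\Sigma_{ii}$ and $[x]_+=\max(x,0)$, and let $\odot$ be the element-wise product. Given a *sizing vector* $\mathbf b>\mathbf 0$ and a characteristic $\mathbf c$, consider

$$
\underset{\mathbf w\ge\mathbf 0,\ \mathbf 1^T\mathbf w=1}{\text{maximize}}\quad \min_{\|\mathbf b\odot\mathbf e\|_1\le\epsilon}(\mathbf c+\mathbf e)^T\mathbf w. \tag{2}
$$

The two long-only models of [1] are $b_i=1$ and $b_i=1/\sigma_i$.

*Lemma 1 ([1, Lemma 9], with $\hat\sigma_i$ replaced by $1/b_i$):* Let $c_1\ge\dots\ge c_N$, and let $\epsilon>0$ differ from all the numbers $\epsilon_k=\sum_{i\le k}b_i(c_i-c_k)$. The solution of (2) is proportional to $\mathbf b\odot\mathbf 1_S$, where $S=\{k:\epsilon_k<\epsilon\}$.

Every nonempty $S$ arises in this way, by taking $\mathbf c=\mathbf 1_S$ and $0<\epsilon<\sum_{i\in S}b_i$. We call $\mathbf b\odot\mathbf 1_S$ a *selection portfolio*, and omit the normalization because it does not affect the Sharpe ratio. Let $\mathrm{SR}_\star$ be the optimal value of (1), and define

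$$
\mathrm{SR}_{\mathbf b}=\max_{S\ne\emptyset}\mathrm{SR}(\mathbf b\odot\mathbf 1_S),\qquad \Lambda(\mathbf b)=\frac{\mathrm{SR}_\star^2}{\mathrm{SR}_{\mathbf b}^2}.
$$

The *loss factor* $\Lambda(\mathbf b)$ is the loss that remains after the best choice of characteristic and robustness level. We call $\Lambda(\mathbf b)^{-1/2}$ the *efficiency*.

It is convenient to use the utility $U(\mathbf w)=2\boldsymbol\mu^T\mathbf w-\mathbf w^T\boldsymbol\Sigma\mathbf w$. Let $\mathbf u$ be its unique maximizer over $\mathbf w\ge\mathbf 0$, and let $A=\{i:u_i>0\}$.

*Lemma 2:* We have $(\boldsymbol\Sigma\mathbf u)_i=\mu_i$ for $i\in A$, and

$$
\mathrm{SR}_\star^2=\boldsymbol\mu^T\mathbf u=\mathbf u^T\boldsymbol\Sigma\mathbf u,\qquad \mathrm{SR}_{\mathbf b}^2=\max_{S,\ t\ge0}U(t\,\mathbf b\odot\mathbf 1_S).
$$

*Proof:* The first claim is the KKT condition, and it gives $U(\mathbf u)=\boldsymbol\mu^T\mathbf u=\mathbf u^T\boldsymbol\Sigma\mathbf u$. The rest follows from $\max_{t\ge0}U(t\mathbf w)=[\mathrm{SR}(\mathbf w)]_+^2$. ■

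## III. The Exact Worst Case Under Nonnegative Correlations

*Assumption 1:* $\Sigma_{ij}\ge0$ for all $i,j$.

Under this assumption, Lemma 2 gives

$$
0<\sigma_i^2u_i\le\mu_i,\qquad i\in A. \tag{3}
$$

An asset held alone would receive the weight $\mu_i/\sigma_i^2$. We measure the *mismatch* between these weights and $\mathbf b$ by

$$
k_i=\frac{\mu_i}{\sigma_i^2b_i},\qquad \kappa(\mathbf b)=\frac{\max_{i\in A}k_i}{\min_{i\in A}k_i}.
$$

*Theorem 3:* For $\kappa\ge1$, the supremum of $\Lambda(\mathbf b)$ over all $N$, all markets satisfying Assumption 1 and all $\mathbf b$ with $\kappa(\mathbf b)\le\kappa$ equals

$$
R(\kappa)=\begin{cases}\left(1+\dfrac{\kappa}{2+2\sqrt\kappa}\right)^2, & 1\le\kappa\le2,\\[3mm] 2+\dfrac12\ln\dfrac\kappa2, & \kappa\ge2.\end{cases} \tag{4}
$$

The supremum is approached by one-factor markets with unit variances, means in $[1,\kappa]$ and $\mathbf b=\mathbf 1$.

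In particular, $R(1)=25/16$ and $R(2)=2$. We prove the upper bound in Section III-A and the lower bound in Section III-B.

Two normalizations will be used. Replacing asset $i$ by $b_i$ units of itself makes $\mathbf b=\mathbf 1$. It preserves the correlations, the $k_i$, the products $\mu_iu_i$, and both $\mathrm{SR}_\star$ and $\mathrm{SR}_{\mathbf b}$. Multiplying $\boldsymbol\mu$ by a positive constant multiplies $\mathbf u$, the $k_i$ and all Sharpe ratios by that constant.

### A. How Much Can Selection Always Recover?

The first step replaces the covariance matrix by one scalar problem per asset.

*Lemma 4:* Under Assumption 1, let $X_i$, $i\in A$, be independent bounded random variables with means $a_iu_i$, and let $X_i=0$ for $i\notin A$. Then

$$
\mathbb E\,U(\mathbf X)\ge\sum_{i\in A}\left[\mu_iu_i(2a_i-a_i^2)-\sigma_i^2\operatorname{Var}X_i\right].
$$

*Proof:* Let $\mathbf v=\mathbb E\mathbf X$. By independence, $\mathbb E\,U(\mathbf X)=U(\mathbf v)-\sum_i\sigma_i^2\operatorname{Var}X_i$. Since $\Sigma_{ij}u_iu_j\ge0$,

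$$
\mathbf v^T\boldsymbol\Sigma\mathbf v\le\sum_{i,j\in A}\Sigma_{ij}u_iu_j\frac{a_i^2+a_j^2}{2}=\sum_{i\in A}a_i^2u_i(\boldsymbol\Sigma\mathbf u)_i=\sum_{i\in A}a_i^2u_i\mu_i .\qquad ■
$$

*Lemma 5:* Under Assumption 1, for every $k_0>0$ and $\kappa\ge1$,

$$
\sum_{i\in A:\ k_0\le k_i\le\kappa k_0}\mu_iu_i\le R(\kappa)\,\mathrm{SR}_{\mathbf b}^2 .
$$

*Proof:* Normalize $\mathbf b=\mathbf 1$ and $k_0=1$. Then $\sigma_i^2=\mu_i/k_i$, and $u_i\le k_i$ by (3).

Fix $t>0$ and $a_i\in[0,t/u_i]$. Let $X_i=t$ with probability $a_iu_i/t$, and $X_i=0$ otherwise. Its variance is $a_iu_i(t-a_iu_i)$. Every outcome of $\mathbf X$ has the form $t\mathbf 1_S$, so Lemmas 2 and 4 give

$$
\mathrm{SR}_{\mathbf b}^2\ge\sum_{i\in A}\mu_iu_i\,g_t(u_i,k_i), \tag{5}
$$

where

$$
g_t(u,k)=\max_{0\le a\le t/u}\left\{2a-a^2-\frac{a(t-au)}{k}\right\}.
$$

The choices $a=0$ and $a=t/u$ show that

$$
g_t(u,k)\ge u^{-2}[2tu-t^2]_+\ge0. \tag{6}
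$$

*One scale.* For $K\ge1$, put

$$
t_K=\frac{2K}{2+2\sqrt K+K},\qquad \gamma_K=1-\frac{t_K}{2}=\frac{2+2\sqrt K}{2+2\sqrt K+K}.
$$

Direct expansion gives $\gamma_K^2+(1-t_K/K)^2=1$. We claim that

$$
g_{t_K}(u,k)\ge\gamma_K^2\qquad\text{whenever } k\ge1,\ 0<u\le K. \tag{7}
$$

Drop the subscripts. If $\gamma u\le t$, take $a=\gamma$, which gives $g\ge2\gamma-\gamma^2-\gamma t=\gamma^2$. Otherwise take $a=t/u\in[t/K,1)$, which gives $g\ge1-(1-t/K)^2=\gamma^2$. This proves (7).

For $\kappa\le2$ we have $R(\kappa)=\gamma_\kappa^{-2}$, so the lemma follows from (5)–(7) with $K=\kappa$.

*A mixture of scales.* For $\kappa\ge2$, integrate (5) over $t$ against the measure

$$
\pi=\frac{25}{16}\,\delta_{2/5}+\frac3{16}\,\delta_2+\mathbb 1_{[2,\kappa]}(t)\frac{dt}{2t}+\frac14\,\delta_\kappa ,
$$

whose total mass is $R(\kappa)$. It suffices to show that $\int g_t(u,k)\,d\pi(t)\ge1$ for $k\ge1$ and $0<u\le\kappa$.

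If $u\le1$, the first atom is enough, by (7) with $t_1=2/5$ and $\gamma_1=4/5$.

If $1\le u\le\kappa$, we use (6) and evaluate $\int[2tu-t^2]_+\,d\pi(t)$. The first two atoms contribute $2u-1$. The density contributes $(u-1)^2-[u-\kappa/2]_+^2$. The last atom contributes $\frac\kappa2[u-\kappa/2]_+$, which is at least $[u-\kappa/2]_+^2$. The total is at least $u^2$, as required. ■

Taking $k_0=\min_{i\in A}k_i$ makes the sum in Lemma 5 equal to $\mathrm{SR}_\star^2$. This proves the upper bound in Theorem 3.

### B. Which Markets Are the Worst?

The worst markets combine independent assets with a large, weakly correlated group. The independent assets need positions near their stand-alone weights, whereas the group needs very small positions. One common position size cannot serve both.

*Lemma 6:* Let $\nu$ be a finite measure on $[1,\kappa]$, and set

$$
H(t)=[1-t/2]_+^2+\int[2tk-t^2]_+\,d\nu(k).
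$$

There is a sequence of one-factor markets, with nonnegative correlations, unit variances and means in $[1,\kappa]$, along which

$$
\liminf\Lambda(\mathbf 1)\ge\frac{1+\int k^2\,d\nu}{\sup_{t\ge0}H(t)}. \tag{8}
$$

*Proof:* See Appendix A. ■

It remains to choose $\nu$.

*Case $1\le\kappa\le2$.* Put $r=\sqrt\kappa$, $\alpha=r(1+r)/(2+r)$ and $\nu=\alpha\kappa^{-2}\delta_\kappa$. On $[0,2]$,

$$
H(t)=(1-t/2)^2+\alpha\left(1-(1-t/\kappa)^2\right).
$$

This quadratic is concave. Indeed, $\alpha/\kappa^2\ge1/4$ is equivalent to $4(1+r)\ge r^2(2r+r^2)$, which holds because $r^2\le2$. The choice of $\alpha$ makes $H'(t_\kappa)=0$. For $t\ge2\ge\kappa$, the function $H$ is nonincreasing. Hence $\sup H=H(t_\kappa)=(1+\alpha)\gamma_\kappa^2$. The numerator of (8) is $1+\alpha$, so the ratio is $R(\kappa)$.

*Case $\kappa\ge2$.* Let $\nu$ have density $1/(2k^3)$ on $[1,\kappa/2]$ and an atom of mass $\kappa^{-2}$ at $\kappa$. Integration gives

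$$
\int[2k-t]_+\,d\nu(k)=\begin{cases}1-t/4,&0\le t\le2,\\ 1/t,&2\le t\le\kappa,\\ [2\kappa-t]_+/\kappa^2,&t\ge\kappa.\end{cases}
$$

Thus $H=1$ on $[0,\kappa]$ and $H\le1$ beyond it. The numerator of (8) is $2+\frac12\ln(\kappa/2)=R(\kappa)$. This completes the proof of Theorem 3. ■

## IV. From Equal Weights to Reward-to-Risk Weights

### A. Equal and Inverse-Volatility Weights

For equal weights, the mismatch is the spread of $\mu_i/\sigma_i^2$. For IV weights, it is the spread of the individual Sharpe ratios $\mu_i/\sigma_i$. The extremal markets have unit variances, so Theorem 3 is sharp for each of these rules. If the spread is unrestricted, the loss depends on $N$ as follows.

*Corollary 7:* Over $N$-asset markets satisfying Assumption 1, the supremum of the loss factor is $N$ for equal weights. For IV weights, it lies between $\frac14\ln N+\frac34$ and $\frac14\ln N+\frac94$.

*Proof:* By (3), $\mu_iu_i\le\mu_i^2/\sigma_i^2$ on $A$. A single asset is a selection portfolio, so $\Lambda(\mathbf b)\le N$ for every $\mathbf b$. Now take independent assets with $\mu_i=\sigma_i=M^i$, where $M>1$. Then $\mathrm{SR}_\star^2=N$, while every equally weighted subset has Sharpe ratio at most $M/(M-1)$. Letting $M\to\infty$ proves the first claim.

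For IV weights, normalize $\sigma_i=b_i=1$ and write $B=\mathrm{SR}_{\mathbf b}$, so that $k_i=\mu_i\le B$. Apply Lemma 5 with $k_0=B/(2\sqrt N)$ and $\kappa=2\sqrt N$. The assets it covers contribute at most $(2+\frac14\ln N)B^2$ to $\boldsymbol\mu^T\mathbf u$. The other assets contribute at most $Nk_0^2=B^2/4$.

For the lower bound, use the standard example $\boldsymbol\Sigma=\mathbf I$ and $\mu_i=\sqrt i-\sqrt{i-1}$. Here $B=1$ and $\mathrm{SR}_\star^2\ge1+\sum_{i=2}^N\frac1{4i}\ge\frac34+\frac14\ln N$. ■

*Remark 8:* If all correlations are at least $\rho>0$, the IV loss factor is at most $R(1/\rho)$, whatever $\boldsymbol\mu$ and $N$ are. Indeed, after normalizing $\sigma_i=1$, we have $\mu_i=(\boldsymbol\Sigma\mathbf u)_i\in[\rho\mathbf 1^T\mathbf u,\ \mathbf 1^T\mathbf u]$ on $A$.

### B. What Is the Best Sizing Rule?

Consider problem (2) with the *reward-to-risk* sizing $b_i=\mu_i/\sigma_i^2$. Assets with $\mu_i\le0$ lie outside $A$ by (3), so they may be given any $b_i>0$.

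*Theorem 9:* Consider markets satisfying Assumption 1.

1. Some reward-to-risk selection portfolio has Sharpe ratio at least $\frac45\mathrm{SR}_\star$. Given $\mathbf u$, one can be found deterministically in $O(N^2)$ arithmetic operations.
2. No larger constant can be guaranteed by portfolios that give the same weight to any two selected assets with the same mean and volatility.
3. Among rules $b_i=f(\mu_i,\sigma_i)>0$, the constant $4/5$ is guaranteed only if $f(\mu,\sigma)$ is proportional to $\mu/\sigma^2$ for $\mu>0$.

*Proof:* 1) Here every $k_i$ with $i\in A$ equals $1$. The proof of (7), with $K=1$, selects asset $i\in A$ independently with probability

$$
p_i=\min\left\{1,\ 2\sigma_i^2u_i/\mu_i\right\}, \tag{9}
$$

and shows that $\mathbb E\,U(\frac25\mathbf b\odot\mathbf 1_S)\ge\frac{16}{25}\mathrm{SR}_\star^2$. This expectation is affine in each $p_i$ separately, with a slope computable in $O(N)$ operations. Move the $p_i$ to $0$ or $1$ one at a time, never decreasing the expectation. The final set has utility at least $\frac{16}{25}\mathrm{SR}_\star^2$, so its Sharpe ratio is at least $\frac45\mathrm{SR}_\star$.

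2) In the extremal markets for $\kappa=1$, all assets have mean $1$ and volatility $1$. Every portfolio of the stated kind is therefore equally weighted on its support.

3) If $f$ is not of this form, there are two asset types whose values of $k_i$ have a ratio $\kappa>1$. After normalization, they have variances $d$ and $d'$, and means $d$ and $\kappa d'$. In the construction of Appendix A, use the first type for the correlated group and add $\lfloor q\alpha d/(\kappa^2d')\rfloor$ independent assets of the second type. Dividing utilities by $qd$ gives (8) with $\nu=\alpha\kappa^{-2}\delta_\kappa$.

If $\kappa\le2$, choose $\alpha$ as in Section III-B, which gives the ratio $R(\kappa)>25/16$. If $\kappa>2$, choose $\alpha=1$. Then $H\le1$, because $1-(1-t/\kappa)^2\le1-(1-t/2)^2$ on $[0,2]$, and the ratio is at least $2$. ■

The vector $\mathbf u$ comes from one convex quadratic program, so the whole procedure takes polynomial time. The correlations enter only through the choice of $S$.

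Taking $\boldsymbol\mu=\boldsymbol\sigma$ shows that, under Assumption 1, some IV selection portfolio attains $4/5$ of the maximum diversification ratio of [16]. The argument also extends the Motzkin–Straus theorem to matrices that need be neither zero-one nor positive definite.

*Corollary 10:* For every symmetric matrix $\mathbf Z$ with nonnegative entries and unit diagonal,

$$
\min_{S\neq\emptyset}\frac{\mathbf 1_S^T\mathbf Z\mathbf 1_S}{|S|^2}\le\frac{25}{16}\ \min_{\mathbf w\ge\mathbf 0,\ \mathbf 1^T\mathbf w=1}\mathbf w^T\mathbf Z\mathbf w ,
$$

and the constant is optimal.

*Proof:* Let $\mathbf w$ attain the minimum $V>0$ on the right, and put $\mathbf u=\mathbf w/V$. The Lagrange condition gives $(\mathbf Z\mathbf u)_i=1$ on the support of $\mathbf u$. Take $\boldsymbol\mu=\mathbf 1$ and $\boldsymbol\Sigma=\mathbf Z$. Lemmas 4 and 5 use only this identity, the nonnegativity of the entries, and the bound $U(t\mathbf 1_S)\le|S|^2/(\mathbf 1_S^T\mathbf Z\mathbf 1_S)$. They give the inequality, since $\mathbf 1^T\mathbf u=1/V$. The extremal markets for $\kappa=1$ show that the constant is optimal. ■

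## V. Variations of the Selection Portfolio

### A. Several Weight Tiers

An investor may sort the selected assets into $L$ buckets and give each bucket its own multiplier. Multipliers that are perfect squares give an optimal rate.

*Theorem 11:* Let $L\ge1$. Under Assumption 1, there are $\tau_i\in\{0,1,4,\dots,L^2\}$ such that the portfolio $w_i=\tau_i\mu_i/\sigma_i^2$ is long-only and satisfies

$$
\mathrm{SR}(\mathbf w)\ge\left(1-\frac1{2L^2+2L+1}\right)\mathrm{SR}_\star .
$$

Conversely, there is a market with $4L$ assets, nonnegative correlations, and equal means and variances, in which every long-only portfolio with at most $L$ distinct nonzero weights has $\mathrm{SR}^2\le(1-\frac1{576L^2})\mathrm{SR}_\star^2$.

*Proof:* Normalize the reward-to-risk sizing to $\mathbf b=\mathbf 1$, so that $\sigma_i^2=\mu_i$ and $u_i\le1$ on $A$. Put $D=2L^2+2L+1$ and $\gamma=1-1/D$, and define the levels $s_j=2j^2/D$ for $0\le j\le L$. Then $\gamma^2+(1-s_L)^2=1$. We choose the $X_i$ in Lemma 4 so that each summand is at least $\gamma^2\mu_iu_i$.

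If $v=\gamma u_i\le s_L$, let $X_i$ take two adjacent values $s_j\le v\le s_{j+1}$, with mean $v$. By the inequality of arithmetic and geometric means,

$$
\operatorname{Var}X_i=(v-s_j)(s_{j+1}-v)\le v\left(\sqrt{s_{j+1}}-\sqrt{s_j}\right)^2=2\gamma(1-\gamma)u_i .
$$

The summand is thus at least $\mu_iu_i[2\gamma-\gamma^2-2\gamma(1-\gamma)]=\gamma^2\mu_iu_i$.

If $\gamma u_i>s_L$, let $X_i=s_L$. Then $a_i\in[s_L,1)$, so $2a_i-a_i^2\ge1-(1-s_L)^2=\gamma^2$. Some outcome of $\mathbf X$ therefore has utility at least $\gamma^2\mathrm{SR}_\star^2$, which proves the first claim.

For the converse, take $2L$ independent pairs of assets with unit means and variances. Give pair $j$ the correlation $1/\theta_j-1\in(0,\frac12]$, where $\theta_j=1-j/(6L)$. Then $\mathbf u$ equals $\theta_j$ on pair $j$, and we have $\mathrm{SR}_\star^2\le4L$ and $\boldsymbol\Sigma\succeq\frac12\mathbf I$.

Each nonzero weight level is at distance less than $1/(12L)$ from at most one $\theta_j$. At least $L$ pairs are therefore at distance at least $1/(12L)$ from every level, including zero. Since $\boldsymbol\Sigma\mathbf u=\boldsymbol\mu$,

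$$
\mathrm{SR}_\star^2-U(\mathbf w)=(\mathbf w-\mathbf u)^T\boldsymbol\Sigma(\mathbf w-\mathbf u)\ge\frac1{144L}\ge\frac{\mathrm{SR}_\star^2}{576L^2}.
$$

Applying this to the best multiple of $\mathbf w$ finishes the proof. ■

The guarantees for $L=1,\dots,5$ are $\frac45,\frac{12}{13},\frac{24}{25},\frac{40}{41},\frac{60}{61}$. For $L\ge2$ we have proved optimality only of the order $L^{-2}$, not of the constant.

### B. Negative Correlations

Without Assumption 1, a few assets may hedge many others and so require much larger positions. The loss is then polynomial in $N$, even if the correlation matrix is far from singular.

*Theorem 12:* If the correlation matrix has smallest eigenvalue at least $\lambda>0$, the IV loss factor is at most $\frac{25}{4}N^{1/3}/\lambda$.

Conversely, let $0<\lambda\le\frac12$ and $N=\ell^3+\ell$, where $\ell\ge4$ is an integer. There is a market with unit means, unit variances and smallest eigenvalue $\lambda$ in which $\Lambda(\mathbf 1)\ge N^{1/3}/(30\lambda)$.

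*Proof:* See Appendix B. ■

The assets in the second statement all have the same mean and volatility. No other sizing rule $f(\mu_i,\sigma_i)$ can therefore improve on the order attained by IV weights.

### C. Selection Without a Quadratic Program

A guarantee independent of $N$ is impossible if assets are ranked by their means alone. Take $N=2n$ assets with unit variances and strictly decreasing means in $[1,2]$. Let the first $n$ have pairwise correlation $\frac12$, and let all other correlations be zero. Under any of the three sizings of Section IV, the top $m$ assets have return at most $4m$ and variance at least $m^2/8$. Their squared Sharpe ratio is at most $128$, whereas $\mathrm{SR}_\star^2\ge n$.

A single pass through the covariance matrix is nevertheless enough for a constant guarantee.

*Lemma 13:* Under Assumption 1, start from $\mathbf w=\mathbf 0$ and visit the assets in any order. Set $w_i=\mu_i/\sigma_i^2$ if $(\boldsymbol\Sigma\mathbf w)_i<\mu_i$ at the time of the visit. The final portfolio has $\mathrm{SR}(\mathbf w)\ge\frac13\mathrm{SR}_\star$.

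*Proof:* The entries of $\boldsymbol\Sigma\mathbf w$ never decrease, so $\boldsymbol\Sigma\mathbf w\ge\boldsymbol\mu$ at the end. Let $V=\mathbf w^T\boldsymbol\Sigma\mathbf w$. By the Cauchy–Schwarz inequality, $\mathrm{SR}_\star^2=\boldsymbol\mu^T\mathbf u\le\mathbf u^T\boldsymbol\Sigma\mathbf w\le\mathrm{SR}_\star\sqrt V$. Accepting asset $i$ raises the variance by at most $3w_i\mu_i$, so $V\le3\boldsymbol\mu^T\mathbf w$. Hence $\mathrm{SR}(\mathbf w)\ge\sqrt V/3\ge\mathrm{SR}_\star/3$. ■

## VI. Numerical Illustration

Table I evaluates formula (4). The efficiency declines slowly: a hundredfold mismatch still leaves half of the optimal Sharpe ratio.

**TABLE I. Exact Worst Case Under Assumption 1**

| Mismatch $\kappa$ | 1 | 1.5 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Loss factor $R(\kappa)$ | 1.563 | 1.788 | 2.000 | 2.458 | 2.805 | 3.956 |
| Efficiency | 0.800 | 0.748 | 0.707 | 0.638 | 0.597 | 0.503 |

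For $N=500$ and unrestricted means and volatilities, Corollary 7 gives a worst-case efficiency of $0.045$ for equal weights, and between $0.51$ and $0.66$ for IV weights. Reward-to-risk weights guarantee $0.8$.

Much of the worst-case loss already appears in a small market. Take $100$ assets with unit means and variances, of which two are independent and the other $98$ have pairwise correlation $\frac13$. Then $\mathrm{SR}_\star^2=4.94$. A subset containing both independent assets and $j$ others has

$$
\mathrm{SR}^2=\frac{3(j+2)^2}{j^2+2j+6}\le3.6,
$$

with equality at $j=4$. Every other subset has $\mathrm{SR}^2<3$. The efficiency is therefore $0.854$.

## VII. Conclusion

We have determined how far the long-only portfolios of [1] can be improved when the parameters are known and the characteristic is chosen freely. Under nonnegative correlations, passing from equal to inverse-volatility weights reduces the worst-case loss factor from $N$ to $\frac14\ln N+O(1)$. Passing to reward-to-risk weights reduces it to $25/16$, and no rule based on an asset's own mean and volatility does better. When negative correlations are allowed, inverse-volatility weights already attain the best possible order. The exact constants for two or more tiers remain open.

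## Appendix

### A. Proof of Lemma 6

For an integer $q\ge2$, take a group of $n=q^2$ assets with mean $1$, variance $1$ and pairwise correlation $1/q$. Add independent assets of variance $1$ with means $k_1,\dots,k_p\in[1,\kappa]$. Choose these means so that $q^{-1}\sum_j\delta_{k_j}$ converges weakly to $\nu$ as $q\to\infty$. The utility is additive over the group and the independent assets.

Equal weights on the whole group give the squared Sharpe ratio $nq/(n+q-1)\ge q-1$. Hence

$$
\mathrm{SR}_\star^2\ge q-1+\sum_jk_j^2. \tag{10}
$$

Holding $m$ assets of the group, each with weight $t$, gives the utility

$$
mt\left(2-t\left(1-\tfrac1q\right)\right)-\frac{m^2t^2}{q}\le q\left[1-\tfrac t2\left(1-\tfrac1q\right)\right]_+^2\le q\left[1-\tfrac t2\right]_+^2+4 .
$$

The first inequality maximizes over real $m\ge0$. For the second, the middle expression vanishes if $t\ge4$. If $t\le4$, the two positive parts lie in $[0,1]$ and differ by at most $2/q$. By Lemma 2,

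$$
\mathrm{SR}_{\mathbf 1}^2\le4+\sup_{t\ge0}\Big\{q[1-t/2]_+^2+\sum_j[2tk_j-t^2]_+\Big\}. \tag{11}
$$

On $[1,\kappa]$, the functions $k\mapsto[2tk-t^2]_+$ vanish for $t\ge2\kappa$. For $t\le2\kappa$, they are uniformly bounded and uniformly Lipschitz. The expression in braces, divided by $q$, therefore converges to $H(t)$ uniformly in $t$. Dividing (10) by (11) gives (8). ■

### B. Proof of Theorem 12

*Upper bound.* Normalize $\sigma_i=b_i=1$ and $\mathrm{SR}_\star=1$, and write $B=\mathrm{SR}_{\mathbf b}$. Then $\mu_i\le B$ for every $i$. Since $\mathbf u^T\boldsymbol\Sigma\mathbf u=1$, we have $\|\mathbf u\|_2^2\le1/\lambda$ and $\|\mathbf u\|_1\le\sqrt{N/\lambda}$.

For $t>0$, let $v_i=\min(u_i,t)$ and $\mathbf z=\mathbf u-\mathbf v\ge\mathbf 0$. The inequality $u-t\le u^2/(4t)$ gives $\|\mathbf z\|_1\le1/(4\lambda t)$. Also $\mathbf z^T\boldsymbol\Sigma\mathbf z\le\|\mathbf z\|_1^2$, because $|\Sigma_{ij}|\le1$.

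Let $X_i\in\{0,t\}$ be independent with means $v_i$. Every outcome satisfies $\boldsymbol\mu^T\mathbf X\le B\sqrt{\mathbf X^T\boldsymbol\Sigma\mathbf X}$. Taking expectations and applying Jensen's inequality and the triangle inequality gives

$$
1-B\|\mathbf z\|_1\le\boldsymbol\mu^T\mathbf v\le B\sqrt{\mathbf v^T\boldsymbol\Sigma\mathbf v+t\|\mathbf u\|_1}\le B\left(1+\|\mathbf z\|_1+\sqrt{t\|\mathbf u\|_1}\right).
$$

With $t=\lambda^{-1/2}N^{-1/6}$, and since $\lambda\le1$,

$$
\frac1B\le1+\frac1{2\lambda t}+t^{1/2}\left(\frac N\lambda\right)^{1/4}\le\frac52\,\frac{N^{1/6}}{\sqrt\lambda}.
$$

*Lower bound.* Put $n=\ell^3$. Let $\xi_1,\dots,\xi_n$ have covariance $\frac n{n-1}(\mathbf I-\frac1n\mathbf 1\mathbf 1^T)$, so that they have unit variances and a constant sum. Let $F$ have unit variance and be independent of them. Define $n$ ordinary assets and $\ell$ hedges by

$$
Y_i=\sqrt{1-\ell^{-2}}\,\xi_i+F/\ell\quad(i\le n),\qquad Y_i=-F\quad(n<i\le n+\ell).
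$$

Set $\boldsymbol\mu=\mathbf 1$ and $\boldsymbol\Sigma=\lambda\mathbf I+(1-\lambda)\operatorname{Cov}(\mathbf Y)$. This matrix has unit diagonal and smallest eigenvalue $\lambda$.

Put weight $1$ on each ordinary asset and weight $\ell$ on each hedge. This portfolio has no exposure to $\mathbf Y$. Its variance is $2\lambda n$ and its return exceeds $n$, so $\mathrm{SR}_\star^2\ge\ell^3/(2\lambda)$.

Now take a nonempty subset with $j$ ordinary assets and $h\le\ell$ hedges, each of weight $1$, and put $y=|j/\ell-h|$. Its return is $j+h$. Since $\lambda\le\frac12$ and $\ell\ge4$, its variance $V$ satisfies

$$
2V\ge\frac{15}{16}\,\frac{j(n-j)}{n-1}+y^2 .
$$

If $j\ge2\ell^2$, then $y\ge j/(2\ell)$ and $j+h\le9j/8$. Hence $(j+h)^2\le11\ell^2V$.

If $j<2\ell^2$, then $j\le n/2$, so $2V\ge\frac{15}{32}j+y^2$. We also have $j+h\le\frac54j+y$. By the Cauchy–Schwarz inequality,

$$
(j+h)^2\le\left(\tfrac{10}3j+1\right)\left(\tfrac{15}{32}j+y^2\right)\le14\ell^2V .
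$$

Thus $\mathrm{SR}_{\mathbf 1}^2\le14\ell^2$. Since $N\le\frac{17}{16}\ell^3$, we obtain $\Lambda(\mathbf 1)\ge\ell/(28\lambda)\ge N^{1/3}/(30\lambda)$. ■
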